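\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[algo2e,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{informaltheorem}{Theorem}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Grow}{\textsc{Grow}}

\title{Optimal Competitiveness at Constant Extra Cost\\ for TCP Acknowledgment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the optimal worst-case guarantee for TCP acknowledgment can be added to any online algorithm at a price that does not depend on the input.
Given an online algorithm $A$ and $0<\varepsilon<1$, we construct a randomized online algorithm that never pays more than $2\OPT+\varepsilon$ and, in expectation, pays at most $\log_2(1/\varepsilon)+O(1)$ more than $A$.
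This excess is optimal up to the additive constant.
The bound also holds on every fixed time interval and comes with an exponential tail, and we show that no faster tail is possible.
With $k$ experts, we obtain expected regret $\log_2(1/\varepsilon)+O(\sqrt{\OPT\log k}+1)$.
This strengthens a theorem of Harada, Kawase, and Sumita, which gives cost at most $(2+\varepsilon)\OPT$ and expected regret $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
Our upper bounds also extend from linear waiting costs to arbitrary monotone waiting costs revealed online.
\end{abstract}

\section{Introduction}

The receiver in the TCP acknowledgment problem sees packets arrive over time and may at any moment pay one unit to acknowledge everything it has received.
Packets accrue waiting cost until they are acknowledged.
The receiver must keep the sum of the two costs small without knowing future arrivals.

Measured against the offline optimal cost $\OPT$, the best competitive ratio is $2$ for deterministic algorithms \citep{dgs} and $e/(e-1)$ for randomized ones \citep{kkr,seiden}.
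Fixing the coins of a randomized algorithm makes it deterministic, so $2$ is also the best ratio that can hold \emph{surely}, that is, for every outcome of the coins.
A policy that is tuned to the traffic, or learned from a family of $k$ experts, can do much better on a particular input, but offers no such protection.

\citet{hks} showed that protection and learning can be combined.
Their algorithm surely pays at most $(2+\varepsilon)\OPT$, and its expected regret against the best expert is $O(\sqrt{\OPT\log(k+1)}+\log(1/\varepsilon))$.
They proved that this order is optimal for $k\ge2$ and that a sure bound of exactly $2\OPT$ forces linear regret.

Their theorem concedes two amounts that grow with the input.
The worst-case bound exceeds $2\OPT$ by $\varepsilon\OPT$, and the regret bound contains $\sqrt{\OPT}$ even when $k=1$ and there is nothing to learn.
We ask whether either concession is needed, and how much the sure guarantee itself costs.

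\subsection{Our results}

Neither concession is needed, and we determine the cost of the sure guarantee up to an additive constant.

\begin{informaltheorem}[Upper bound; see Theorem~\ref{thm:main}]
Let $0<\varepsilon<1$.
Any online algorithm $A$ can be transformed into a randomized online algorithm $\ALG$ whose total cost satisfies, on every input,
\[
 C_{\ALG}\le2\OPT+\varepsilon\quad\text{surely},
 \qquad
 \E[C_{\ALG}-C_A]\le\log_2\frac1\varepsilon+O(1).
\]
On each fixed time interval and for each $\rho\in(0,1)$, with probability at least $1-\rho$, $\ALG$ pays at most $\log_2(1/\varepsilon)+O(\log(2/\rho))$ more than $A$.
\end{informaltheorem}

The transformation treats $A$ as a black box.
Hence any regret bound for a learner, whether in expectation, with high probability, or on intervals, survives with its leading term unchanged.
For a standard learner over $k$ experts, Corollary~\ref{cor:experts} gives the following comparison.
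\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & \citet{hks} & This paper\\
\hline
Sure cost bound & $2\OPT+\varepsilon\OPT$ & $2\OPT+\varepsilon$\\
Regret, $k=1$ & $O(\sqrt{\OPT}+\log(1/\varepsilon))$ & $\log_2(1/\varepsilon)+O(1)$\\
Regret, $k\ge2$ & $O(\sqrt{\OPT\log k}+\log(1/\varepsilon))$ & $\log_2(1/\varepsilon)+O(\sqrt{\OPT\log k})$\\
Waiting costs & linear & monotone, revealed online\\
\hline
\end{tabular}
\end{center}
As $\OPT\ge1$ on nonempty inputs, the new bounds imply the earlier ones.
The order $\sqrt{\OPT\log k}$ is unavoidable even without a competitive requirement \citep[Theorem~4.2]{hks}.

For linear waiting costs, we may instead take $A$ to be the $e/(e-1)$-competitive algorithm of \citet{kkr}.
One algorithm then attains both optimal ratios, up to additive terms:
\begin{equation}\label{eq:both}
 C_{\ALG}\le2\OPT+\varepsilon\quad\text{surely},
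 \qquad
 \E[C_{\ALG}]\le\frac{e}{e-1}\OPT+\log_2\frac1\varepsilon+O(1).
\end{equation}
The absolute constants in our additive terms are large, and we have not tried to reduce them.
The dependence on $\varepsilon$ and on $\rho$ is necessary, even under the weaker multiplicative guarantee.

\begin{informaltheorem}[Lower bounds; see Section~\ref{sec:lower}]
Let $A_0$ acknowledge every packet on arrival, and let $\ALG$ surely pay at most $(2+\varepsilon)\OPT$.
On some input, $C_{\ALG}-C_{A_0}\ge\log_2(1/\varepsilon)-4$ surely.
For every integer $m\ge1$, there is also an input on which $C_{\ALG}-C_{A_0}\ge m/32-1$ with probability at least $2^{-m}$.
\end{informaltheorem}

The first bound follows directly from an inequality of \citet{hks}.
The second shows in particular that the transformation cannot be deterministic.

\subsection{Overview of techniques}

Following \citet{hks}, we track the \emph{budget}, the difference between the permitted cost and the cost paid so far.
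We also keep their division into a procedure that raises the budget and a main loop that spends it.
Both parts are replaced.

\paragraph{Doubling the budget.}
Suppose first that packets come in bursts, each much larger than all earlier ones, so that each burst is an instance of ski rental.
With a small budget $\gamma$, we can just afford to acknowledge a burst when its waiting cost reaches $1-\gamma$.
Say the next burst arrives when this waiting cost would have reached $1-y$.
If $y>\gamma$, we avoid an acknowledgment altogether.
Otherwise the offline cost rises by $\gamma-y$ while we pay nothing, and the new budget is $2(\gamma-y)$.
The map $\gamma\mapsto2(\gamma-y)$ doubles distances whatever $y$ is.
So if the first $\gamma$ is uniform on $[0,\varepsilon]$, it is still small after $j$ iterations with probability $O(2^{-j}/\varepsilon)$.
The main difficulty is to extract from an arbitrary input a sequence of values $y$ that does not depend on our coins.
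We do this with the offline work function.

\paragraph{Following the given algorithm.}
The main loop works in steps of constant size.
A step either copies $A$ or refills the budget, and the probability of refilling decays exponentially in the budget.
A refill can be costly compared with $A$ only when copying would have raised the budget substantially.
We can therefore charge the expected excess to the growth of a bounded function of the budget.
An exponential supermartingale turns this charge into a tail bound.

\subsection{Related work}

\paragraph{Sure and high-probability competitiveness.}
\citet{dinitz} study ski rental under constraints on the tail of the competitive ratio.
\citet{basiak} bound the tradeoff between sure and expected ratios for TCP acknowledgment when no additive terms are allowed.
In that setting, a sure ratio of $2$ forces an expected ratio of $2$, in contrast with \eqref{eq:both}.
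Recurrences in which a budget changes geometrically occur in their lower bound and in that of \citet{hks}; we use such a recurrence in an algorithm.
\citet{komm} convert expected ratios into high-probability ones for a broad class of problems.
Other generalizations of the waiting cost are studied by \citet{bhore}.

\paragraph{Predictions.}
\citet{bamas} and \citet{im} give algorithms for TCP acknowledgment that trade the ratio achieved under good predictions against the ratio achieved under bad ones.
When $A$ follows a prediction, our theorem gives ratio $1$ against $A$ and sure ratio $2$ against $\OPT$, at the expense of additive constants.

\paragraph{Combining online algorithms.}
\citet{blum} combine online algorithms by expert learning, and \citet{geulen} give a multiplicative-weights method that switches rarely.
Essentially constant regret against one designated expert is obtained by \citet{kp} and \citet{sani}.
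\citet{dm} extend this to switching costs and thereby preserve a competitive ratio in expectation.
The idea of giving one option a rapidly decaying weight and using an integral of that weight as a potential comes from \citet{kp} and \citet{dm}.
Here the weight is driven by the realized budget, which is what makes the competitive bound sure.

\section{Model}
\label{sec:model}

Packets $1,\ldots,n$ arrive at times $0<a_1\le\cdots\le a_n$, where $n$ is unknown to the algorithm.
An acknowledgment costs one and serves every pending packet, including those arriving at the same instant.
While the set of pending packets is $Q$, waiting cost accrues at rate $h(t,Q)\ge0$.
We assume that $h(t,\emptyset)=0$, that $h(t,Q)\le h(t,Q')$ for $Q\subseteq Q'$, and that $h(\cdot,Q)$ is locally integrable.
We also assume that a packet left pending forever incurs infinite cost, so a schedule of finite cost serves all packets.
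At time $t$, an online algorithm knows the arrivals and the rate function only up to time $t$.
The classical problem is the \emph{linear} case $h(t,Q)=|Q|$.

For an algorithm or schedule $A$, let $C_A(t)$ be its cost up to and including time $t$.
Write $C_A(s,t]=C_A(t)-C_A(s)$, and let $C_A$ be the total cost.
Let $F(t)$ be the least value of $C_A(t)$ over all schedules, which need not have served every packet by time $t$.
Then $F(t)\le\OPT$, and $F(t)$ is known at time $t$.

Algorithms given to us may be randomized.
They have finite total cost and acknowledge at most once per instant.
As in \citet{hks}, we simulate them online and see their decisions at time $t$ before making our own.
The input is fixed in advance, and our coins are independent of theirs.
For experts $A_1,\ldots,A_k$, we put $\Reg(\ALG)=\E[C_{\ALG}-\min_iC_{A_i}]$.

We allow an acknowledgment to be sent when nothing is pending, and still charge one for it.
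Several actions at one instant are processed in order, and an argument $t^-$ refers to the moment just before the actions at $t$.
Omitting useless acknowledgments can only lower the cost on any interval.

\section{Optimal competitiveness at constant extra cost}

Our main result compares $\ALG$ with the offline optimum and with one given algorithm.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ with the following property.
For every $\varepsilon\in(0,1)$ and every online algorithm $A$, there is a randomized online algorithm $\ALG$ such that, for every input and every realization of $A$:
\begin{enumerate}
\item[(a)] Surely, $C_{\ALG}(t)\le2F(t)+\varepsilon$ for all $t$.
\item[(b)] For every fixed $s\ge0$ and $x\ge0$,
\[
 \Pr\Bigl[\,\sup_{t\ge s}\bigl(C_{\ALG}(s,t]-C_A(s,t]\bigr)>\log_2\frac1\varepsilon+x\Bigr]\le c_1e^{-c_2x}.
\]
\end{enumerate}
In particular, $C_{\ALG}\le2\OPT+\varepsilon$ surely, and $\E[C_{\ALG}]\le C_A+\log_2(1/\varepsilon)+O(1)$.
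\end{theorem}

\begin{corollary}\label{cor:experts}
For every $\varepsilon\in(0,1)$ and any $k\ge1$ experts, there is a randomized online algorithm with $C_{\ALG}\le2\OPT+\varepsilon$ surely and
\[
 \Reg(\ALG)\le\min\Bigl\{\OPT+\varepsilon,\ 5\sqrt{\OPT\ln k}+\log_2\frac1\varepsilon+O(\log(k+1))\Bigr\}.
\]
Consequently, $\Reg(\ALG)\le\log_2(1/\varepsilon)+O(\sqrt{\OPT\log k}+1)$.
\end{corollary}

Section~\ref{sec:offline} collects facts about offline costs, and Section~\ref{sec:grow} uses them to raise a small budget to a constant.
Section~\ref{sec:full} proves Theorem~\ref{thm:main}, and Section~\ref{sec:learning} derives the corollary.

\subsection{Offline costs}
\label{sec:offline}

For $s\le t$, let $w(s,t)$ be the waiting cost during $[s,t]$ of a schedule that acknowledges at $s$ and not in $(s,t]$.
Let $G(s,t)$ be the least cost through $t$ of a schedule with an acknowledgment in $[s,t]$.
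This is a work function in the sense of \citet{bls}.
Define the \emph{gap}
\[
 g(s,t)=G(s,t)-F(t).
\]
All these quantities are known at time $t$.

\begin{lemma}\label{lem:offline}
Let $0\le s\le u\le t$.
\begin{enumerate}
\item[(a)] $F$ and $G(s,\cdot)$ are continuous and nondecreasing, $g(s,s)=1$, $0\le g(s,t)\le g(u,t)$, and
\begin{equation}\label{eq:G}
 G(s,t)=\min_{r\in[s,t]}\{F(r)+1+w(r,t)\}.
\end{equation}
\item[(b)] If $g(s,\cdot)>0$ on $[s,t)$, then $w(s,t)-w(s,u)\le F(t)-F(u)$.
\item[(c)] $g(s,t)\le g(s,u)$.
\item[(d)] If $g(s,t)<g(u,t)$, then $G(s,t)\ge G(s,u)+w(u,t)$.
\item[(e)] Every schedule $A$ satisfies $C_A(s,t]\ge F(t)-F(s)-1$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:offline} contains the proof.

\subsection{Doubling the budget}
\label{sec:grow}

Set $\kappa=1/8$.
The procedure $\Grow(\delta)$ has a parameter $0<\delta\le1/16$ and is called at a time $m_0$ with no pending packets.
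If $C(t)$ denotes the cost of the call through time $t$, its local budget is
\[
 \phi(t)=\delta+2\bigl(F(t)-F(m_0)\bigr)-C(t).
\]

We first divide time into phases without reference to any coins.
For $i\ge1$, let
\[
 g_i(t)=g(m_{i-1},t),\qquad m_i=\min\{t\ge m_{i-1}:g_i(t)=\kappa\}.
\]
If there is no such time, then $m_i=\infty$ and the sequence ends.
\emph{Phase $i$} is the interval $[m_i,m_{i+1})$.
For finite $m_i$, let $r_i\in[m_{i-1},m_i]$ attain the minimum in \eqref{eq:G} for $G(m_{i-1},m_i)$, with ties broken by a fixed rule.
Then
\begin{equation}\label{eq:phase}
 F(m_i)=F(r_i)+1-\kappa+w(r_i,m_i)\ge F(m_{i-1})+1-\kappa+w(r_i,m_i).
\end{equation}
In particular $r_i<m_i$, and only finitely many phases begin in any bounded interval.
For $i\ge1$ with $m_{i+1}$ finite, put
\[
 y_i=g_i(r_{i+1}).
\]
This number lies in $[0,\kappa]$ by Lemma~\ref{lem:offline}(c), and it is known at time $m_{i+1}$.
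The sequences $(m_i)$, $(r_i)$, and $(y_i)$ depend only on $m_0$ and the input.

\begin{algorithm2e}[htbp]
\caption{$\Grow(\delta)$}
\label{alg:grow}
Draw $\gamma_1$ uniformly from $[0,\delta]$\;
At time $m_{i+1}$, for $i\ge1$, set $\gamma_{i+1}\gets2(\gamma_i-y_i)$\;
In phase $i\ge1$, if $\gamma_i\in[0,\kappa]$, send a \emph{scheduled} acknowledgment at the first time $t_i$ of the phase with $g_i(t_i)=\gamma_i$, if there is one\;
As soon as $\phi$ reaches $1+\kappa$, acknowledge and return; this rule has priority\;
\end{algorithm2e}

\begin{lemma}\label{lem:grow}
Fix the input and $m_0$.
Let $N$ be the number of acknowledgments sent by $\Grow(\delta)$, and let $\Delta$ be the increase of $F$ during the call, which need not return.
\begin{enumerate}
\item[(a)] Throughout the call, $0\le\phi\le1+\kappa$. On return, $\phi=\kappa$ and no packet is pending.
\item[(b)] On every time interval within the call, the waiting cost is at most the increase of $F$.
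\item[(c)] $\Pr[N>j]\le2^{-j}/(4\delta)$ for every integer $j\ge1$.
\item[(d)] $\Delta\le N+2$, and $\Delta\ge1/2$ if the call returns.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi$ is continuous apart from downward jumps.
Hence $\phi\le1+\kappa$, and $\phi=\kappa$ on return.

Call an interval \emph{covered} if the waiting cost on each of its subintervals is at most the increase of $F$ there.
On a covered interval without acknowledgments, $\phi$ increases by at least as much as $F$.
By Lemma~\ref{lem:offline}(b), $[u,t]$ is covered if, for some $s\le u$, all packets pending during $[u,t)$ arrived after $s$ and $g(s,\cdot)>0$ on $[s,t)$.

We prove the following invariant for $i\ge1$.
If $m_i$ is finite and the call has not returned before $m_i$, then all packets pending at $m_i$ arrived after $m_{i-1}$, and
\begin{equation}\label{eq:invariant}
 \gamma_i\ge0,\qquad \phi(m_i^-)\ge1-\kappa+\gamma_i.
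\end{equation}
Along the way, we check that the call is covered and has $\phi\ge0$ for as long as it runs.
In phase $0$ we have $g_1\ge\kappa$, so this phase is covered.
It has no scheduled acknowledgment, and \eqref{eq:phase} gives $\phi(m_1^-)\ge\delta+1-\kappa$.
This is the invariant for $i=1$.

Assume the invariant for $i$.
Let $t^*\le\infty$ be the earliest of $m_{i+1}$, the scheduled acknowledgment of phase $i$, and the return.
For any finite $t\in[m_i,t^*]$ such that $g_i>0$ on $[m_i,t)$, the interval $[m_i,t]$ is covered, and so
\begin{equation}\label{eq:before}
 \phi(t^-)\ge1-\kappa+\gamma_i+F(t)-F(m_i)\ge1+\gamma_i-g_i(t).
\end{equation}
The second inequality is equivalent to $G(m_{i-1},t)\ge G(m_{i-1},m_i)$.
The gap $g_i$ cannot reach zero before $t^*$.
Indeed, if $\gamma_i\le\kappa$, it reaches $\gamma_i$ no later than zero.
If $\gamma_i>\kappa$, then \eqref{eq:before} would give $\phi>1+\kappa$ at its first zero.
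Thus the call is covered up to $t^*$, and \eqref{eq:before} holds up to $t^*$.

If phase $i$ has no scheduled acknowledgment, the call cannot reach a finite $m_{i+1}$.
Otherwise \eqref{eq:before} and \eqref{eq:phase} would give $\phi(m_{i+1}^-)\ge2-2\kappa>1+\kappa$.
Nothing more is needed in this case.

Suppose now that a scheduled acknowledgment is sent at $t_i$.
By \eqref{eq:before}, together with $g_i(t_i)=\gamma_i$ and $\phi(t_i^-)\le1+\kappa$,
\begin{equation}\label{eq:after}
 \phi(t_i)\ge0,\qquad F(t_i)-F(m_i)\le2\kappa.
\end{equation}
In the rest of the phase, all pending packets arrived after $m_i$, and $g_{i+1}\ge\kappa$.
So the call remains covered and $\phi$ remains nonnegative.
Assume that the call reaches $m_{i+1}$, and write $r=r_{i+1}$.
It remains to prove \eqref{eq:invariant} for $i+1$.

We first show that $r\ge t_i$.
If $r<t_i$, then $w(r,m_{i+1})\ge w(t_i,m_{i+1})$, so \eqref{eq:phase} and \eqref{eq:after} imply
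$F(m_{i+1})-F(t_i)\ge1-3\kappa+w(t_i,m_{i+1})$.
This leads to the contradiction
\[
 \phi(m_{i+1}^-)=\phi(t_i)+2\bigl(F(m_{i+1})-F(t_i)\bigr)-w(t_i,m_{i+1})\ge2-6\kappa>1+\kappa.
\]
Hence $r\ge t_i$.
Lemma~\ref{lem:offline}(c) now gives $y_i=g_i(r)\le\gamma_i$, and therefore $\gamma_{i+1}\ge0$.

Since $m_i\le t_i\le r<m_{i+1}$, we have
\[
 g(t_i,r)\ge g(m_i,r)>\kappa\ge y_i=g(m_{i-1},r).
\]
By Lemma~\ref{lem:offline}(d), $G(m_{i-1},r)\ge G(m_{i-1},t_i)+w(t_i,r)$, that is,
\[
 F(r)-F(t_i)\ge\gamma_i-y_i+w(t_i,r).
\]
It follows that $\phi(r)=\phi(t_i)+2(F(r)-F(t_i))-w(t_i,r)\ge\gamma_{i+1}$.
The interval $[r,m_{i+1}]$ is covered, and $F$ increases on it by at least $1-\kappa$ by \eqref{eq:phase}.
Thus $\phi(m_{i+1}^-)\ge1-\kappa+\gamma_{i+1}$.
This completes the induction and proves (a) and (b).

For (c), recall that a phase $i\ge1$ without a scheduled acknowledgment is the last phase of the call.
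So $N>j$ implies a scheduled acknowledgment in phase $j$, which requires $m_j<\infty$ and $\gamma_j\in[0,\kappa]$.
Unrolling the recurrence gives
\[
 \gamma_j=2^{j-1}\gamma_1-\sum_{i=1}^{j-1}2^{j-i}y_i,
\]
where the sum does not depend on $\gamma_1$.
Hence $\gamma_1$ must lie in a fixed interval of length $\kappa2^{1-j}=2^{-j}/4$.

For (d), part (b) gives $1+\kappa\ge\phi(t)\ge F(t)-F(m_0)-N$ throughout the call.
If the call returns, then $\delta+2\Delta\ge1+\kappa$.
\end{proof}

For $\delta=1/16$, parts (c) and (d) show that $\Delta$ is stochastically dominated by $4+\Gamma$, where $\Pr[\Gamma=j]=2^{-j}$ for $j\ge1$.
Since $e^{1/2}<2$, we obtain, for every starting history,
\begin{equation}\label{eq:moments}
 \E[\Delta]\le6,\qquad\E[\Delta^2]\le49,\qquad\E[e^{\Delta/2}]=O(1).
\end{equation}

\subsection{The full algorithm}
\label{sec:full}

We may assume $\varepsilon\le1/16$, since replacing a larger $\varepsilon$ by $1/16$ only affects $c_1$.
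Fix the absolute constants
\[
 \alpha=2^{-9},\qquad b=2^{28},\qquad K=b+3,\qquad H=2b+2,\qquad\eta=\frac1{2H^2}.
\]
They satisfy $3\alpha\le1/96$ and $\alpha b\ge14\sqrt{2b+3}+3$.
Define
\[
 q(x)=\frac{1-\alpha}{\alpha}\,e^{-\eta\max\{x-K,0\}},\qquad
 p(x)=\frac{q(x)}{(1-\alpha)(1+q(x))},\qquad
 P(x)=\int_0^xq(z)\,dz.
\]
Then $0<p\le1$, and $p(x)=1$ for $x\le K$.
On $[0,\infty)$ we have $0\le P\le(K+1/\eta)/\alpha=O(1)$.
Since $\ln q$ is $\eta$-Lipschitz,
\begin{equation}\label{eq:taylor}
 |P(x+z)-P(x)-q(x)z|\le H(e^{\eta H}-1)q(x)\le q(x)\qquad\text{for }|z|\le H.
\end{equation}

Algorithm~\ref{alg:full} uses the budget $\Phi(t)=\varepsilon+2F(t)-C_{\ALG}(t)$ and proceeds in steps.
For a step starting at time $\tau$, let $\tau'\le\infty$ be the first time $t$ with
\[
 C_A(\tau,t]+F(t)-F(\tau)\ge b.
\]
This time is recognized online.
The left-hand side has jumps of size at most one, so its value at $\tau'$ is at most $b+1$.

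\begin{algorithm2e}[htbp]
\caption{Adding the sure guarantee to $A$}
\label{alg:full}
Run $\Grow(\varepsilon)$ from time $0$\;
\While{true}{
 Start a step at the current time $\tau$, and toss a coin with heads probability $p(\Phi(\tau))$\;
 \eIf{heads}{
  \emph{Refill:} acknowledge if any packet is pending, then call $\Grow(1/16)$ repeatedly until a call returns at or after $\tau'$\;
 }{
  \emph{Copy:} acknowledge whenever $A$ does during $(\tau,\tau']$\;
 }
}
\end{algorithm2e}

Every call to $\Grow$ returns with nothing pending.
During a copying step, the pending set of $\ALG$ is therefore contained in that of $A$, and $\ALG$ pays no more than $A$ on any subinterval.
We charge it exactly what $A$ pays.
In this subsection, including the definition of $\Phi$, $C_{\ALG}$ denotes this charged cost.
It dominates the true cost on every interval, so it suffices to prove the theorem for it.

To analyze one step, we allow infinite inputs with finitely many arrivals in each bounded interval, and assume $F(t)\to\infty$.
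Lemmas~\ref{lem:offline} and~\ref{lem:grow} apply unchanged, and by Lemma~\ref{lem:grow}(c) and (d), every step ends almost surely.
This assumption is removed in the proof of the theorem.
For a step starting at $\tau$, put
\[
 L=C_A(\tau,\tau'],\qquad f=F(\tau')-F(\tau),\qquad\text{so that}\quad b\le L+f\le b+1.
\]
Let $f'\ge f$ be the increase of $F$ over the whole step, and let $D$ be the cost of the step minus $L$.
If the step takes the budget from $\Phi_0$ to $\Phi_1$, set
\[
 Y=D-\bigl(P(\Phi_1)-P(\Phi_0)\bigr).
\]

\begin{lemma}\label{lem:step}
Fix an input with $F(t)\to\infty$ and the realization of $A$, and condition on the history at the start of a step.
Then $\E[e^{\lambda Y}]\le1$ for an absolute constant $\lambda>0$.
Conditioned further on a refill, $\E[e^{f'/2}]=O(1)$.
\end{lemma}

\begin{proof}
The conditioning determines $L$, $f$, and $\Phi_0$.
A copying step changes the budget by $U=2f-L$, where $|U|\le H$, and has $D=0$.

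Consider a refill, and write $\E_{\mathrm r}$ for expectation conditioned on it.
Suppose it makes $M$ calls, during which $F$ increases by $\Delta_1,\ldots,\Delta_M$.
The first $M-1$ calls return before $\tau'$, and each has $\Delta_j\ge1/2$.
Hence $M\le2b+3$ and $f'-f\le\Delta_M$.
The event $M\ge j$ is determined before call $j$ starts, so \eqref{eq:moments} yields
\[
 f\le\E_{\mathrm r}[f']\le6\,\E_{\mathrm r}[M],\qquad
 \E_{\mathrm r}[f'-f]\le\Bigl(\E_{\mathrm r}\sum_{j\le M}\Delta_j^2\Bigr)^{1/2}\le7\sqrt{2b+3}.
\]
In the same way, $\E_{\mathrm r}[e^{f'/2}]\le e^{(b+1)/2}\,\E_{\mathrm r}\sum_{j\le M}e^{\Delta_j/2}=O(1)$, which is the second claim.

Each call raises the budget by exactly $1/16$.
The budget change $V$ of the refill thus lies in $[M/16-1,M/16]$.
In particular, $|V|\le H$ and $\E_{\mathrm r}[V]\ge f/96-1\ge3\alpha f-1$.
It follows that
\begin{equation}\label{eq:advantage}
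 \E_{\mathrm r}[V]-\alpha U\ge\alpha(f+L)-1\ge\alpha b-1.
\end{equation}
The refill costs $2f'-V$, and so has $D=U+2(f'-f)-V$.

Abbreviate $p=p(\Phi_0)$ and $q=q(\Phi_0)$, and let $\bar p=p(1+q)=q/(1-\alpha)$.
Then $p,q\le\bar p$ and $p-q(1-p)=\alpha\bar p$.
By \eqref{eq:taylor} and \eqref{eq:advantage},
\begin{align*}
 \E[Y]
 &\le p\bigl(U+2\E_{\mathrm r}[f'-f]-\E_{\mathrm r}[V]\bigr)-q\bigl((1-p)U+p\,\E_{\mathrm r}[V]\bigr)+q\\
 &=\bar p\bigl(\alpha U-\E_{\mathrm r}[V]\bigr)+2p\,\E_{\mathrm r}[f'-f]+q\\
 &\le\bar p\bigl(2-\alpha b+14\sqrt{2b+3}\bigr)\le-\bar p.
\end{align*}

The second-order term is also proportional to $\bar p$.
In a copying step, \eqref{eq:taylor} gives $|Y|\le(H+1)q$, and since $q\le1/\alpha$, we have $Y^2e^{|Y|/8}=O(q)$.
In a refill, which has probability $p$, we have $|Y|\le2f'+O(1)$ and hence $Y^2e^{|Y|/8}=O(e^{f'/2})$.
Therefore $\E[Y^2e^{|Y|/8}]\le c\bar p$ for an absolute constant $c\ge8$.
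Take $\lambda=1/c$.
The inequality $e^z\le1+z+z^2e^{|z|}$ gives $\E[e^{\lambda Y}]\le1-\lambda\bar p+\lambda^2c\bar p=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the input and the realization of $A$.
Each completed step increases $C_A+F$ by at least $b$, and each completed call increases $F$ by at least $1/2$.
So only finitely many of them occur in bounded time, and the algorithm is well defined.

\paragraph{Competitive guarantee.}
During the initial call, $\Phi=\phi\ge0$.
We claim that every step starts either with $\Phi\ge2$, or with $\Phi\ge1/8$ and nothing pending.
The first step is of the second kind.
A copying step is possible only if $\Phi>K=b+3$.
It costs at most $b+1$, so $\Phi\ge2$ throughout it.
In a refill, $\Phi\ge1/8$ after the possible first acknowledgment.
By Lemma~\ref{lem:grow}(a), each call then keeps $\Phi$ at most $1/16$ below its starting value, and returns, if at all, with a larger budget and nothing pending.
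This proves the claim and shows that $\Phi\ge0$ at all times, whether or not every step ends.

\paragraph{Comparison with $A$.}
It suffices to prove (b) with the supremum restricted to $t\le T$, for each $T\ge s$.
The execution through $T$ is unaffected by what happens later.
We may therefore replace the input after $T$ by packets at times $T+2,T+4,\ldots$ with linear waiting costs, and let $A$ acknowledge these on arrival.
Then $F(t)\to\infty$, and Lemma~\ref{lem:step} applies.
We split the increase of $X=C_{\ALG}-C_A$ after time $s$ into three parts.

The first part arises during the initial call.
By Lemmas~\ref{lem:grow}(b) and~\ref{lem:offline}(e), it is at most $N+1$, where $N$ is the number of acknowledgments in that call.
By Lemma~\ref{lem:grow}(c), it exceeds $\log_2(1/\varepsilon)+x$ with probability $O(2^{-x})$.

The second part arises during the step in progress at time $s$, if there is one.
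It is zero for a copying step and at most $2f'+1$ for a refill.
Every refill increases $F$ by at least $1/2$.
Hence, for each integer $j\ge0$, at most two refills start at times $\tau\le s$ with $F(s)-F(\tau)\in[j,j+1)$.
Such a refill can be in progress at $s$ only if $f'\ge j$.
By Lemma~\ref{lem:step}, Markov's inequality, and a union bound, the probability that a refill with $f'\ge x$ is in progress at $s$ is at most
\[
 \sum_{j\ge0}O\bigl(e^{-\max\{j,x\}/2}\bigr)=O(e^{-x/4}).
\]

The third part arises during the steps that start after $s$.
Number these steps $1,2,\ldots$, and denote their values of $D$ and $Y$ by $D_j$ and $Y_j$.
Over the whole of step $j$, $X$ increases by at most $D_j$.
Over an initial part of it, $X$ increases by at most the cost of the step, which is at most $D_j+b+1$.
Since $\Phi\ge0$ and $P$ is bounded on $[0,\infty)$, telescoping bounds the third part by
\[
 b+1+\sup_{J\ge0}\sum_{j\le J}D_j\le O(1)+\sup_{J\ge0}\sum_{j\le J}Y_j.
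\]
Whether a step is the first to start after $s$ is known when it starts.
By Lemma~\ref{lem:step}, $\exp(\lambda\sum_{j\le J}Y_j)$ is therefore a nonnegative supermartingale with initial value one.
The maximal inequality for such processes shows that the last supremum exceeds $x$ with probability at most $e^{-\lambda x}$.

A union bound over the three parts proves (b).
Taking $s=0$ and integrating the tail gives the bound on the expectation.
\end{proof}

\subsection{Learning from experts}
\label{sec:learning}

The learner no longer has to respect any competitive constraint.
We use exponential weights with a decreasing learning rate \citep{cbl}, together with the reduction to switching costs from \citet{hks}.

\begin{lemma}\label{lem:learner}
For any $k\ge2$ experts there is a randomized online algorithm $A_{\mathrm L}$ such that, for every input and every realization of the experts, with $L^*=\min_iC_{A_i}$,
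\[
 \E[C_{A_{\mathrm L}}]\le L^*+3.5\sqrt{L^*\ln k}+O(\ln k).
\]
\end{lemma}

Appendix~\ref{app:learner} contains the proof.

\begin{proof}[Proof of Corollary~\ref{cor:experts}]
Apply Theorem~\ref{thm:main} to $A_{\mathrm L}$, or to $A_1$ if $k=1$, and fix the realizations of the experts.
Since $L^*\ge\OPT$, we always have $C_{\ALG}-L^*\le\OPT+\varepsilon$.
If $L^*\ge2\OPT+1$, then $C_{\ALG}-L^*\le0$.
Otherwise,
\[
 \E[C_{\ALG}]-L^*\le3.5\sqrt{(2\OPT+1)\ln k}+\log_2(1/\varepsilon)+O(\log(k+1)).
\]
As $3.5\sqrt2<5$, averaging over the experts' coins proves the first bound.
The second follows from $\min\{\OPT,\ln k\}\le\sqrt{\OPT\ln k}$.
\end{proof}

For linear waiting costs, the transformation is efficient.
The functions $F$ and $G(s,\cdot)$ are piecewise linear and can be computed by dynamic programming.
There are $O(n)$ phases, calls, and steps, because each completed one increases $F+C_{\ALG}\le3n+1$ by at least $1/2$.
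To make the learner efficient as well, first apply Theorem~\ref{thm:main} with $\varepsilon=1/2$ to each expert.
This adds $O(1)$ to the regret and leaves only $O(kn)$ learning rounds.

\section{Lower bounds}
\label{sec:lower}

Both bounds in this section use linear waiting costs and the single expert $A_0$, which acknowledges at every arrival time.
They assume only a multiplicative sure guarantee, so they also apply to algorithms that surely pay at most $2\OPT+\varepsilon$.

\subsection{Dependence on \texorpdfstring{$\varepsilon$}{epsilon}}

Let $\sigma_n$ be the input with one packet at time $3(i-1)^2$ for each $i=1,\ldots,n$; the choice of time origin is immaterial.
We use the following fact, established by \citet{hks} in the proof of their Theorem~4.1.
If $\varepsilon\le1/16$ and $\ALG$ surely pays at most $(2+\varepsilon)\OPT$ on every input, then on $\sigma_n$ it surely acknowledges the packets one at a time, and packet $i$ waits at least $1-\varepsilon(2^{i+1}-1)$.

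\begin{theorem}\label{thm:lower-eps}
Let $0<\varepsilon\le1/16$, and let $\ALG$ surely pay at most $(2+\varepsilon)\OPT$ on every input.
Then, on some input, $C_{\ALG}-C_{A_0}\ge\log_2(1/\varepsilon)-4$ surely.
\end{theorem}

\begin{proof}
Take $\sigma_n$ with $n=\lfloor\log_2(1/\varepsilon)\rfloor-1$.
Here $C_{A_0}=n$, while $\ALG$ sends $n$ acknowledgments and has waiting cost at least $n-\varepsilon2^{n+2}\ge n-2$.
\end{proof}

Together with Theorem~\ref{thm:main}, this shows that the optimal worst-case regret against one expert is $\log_2(1/\varepsilon)\pm O(1)$, whether the sure bound is $2\OPT+\varepsilon$ or $(2+\varepsilon)\OPT$.

\subsection{Dependence on the failure probability}

We use rapidly growing bursts, as in the lower bounds of \citet{seiden} and \citet{basiak}.

\begin{theorem}\label{thm:lower-tail}
Let $\ALG$ surely pay at most $3\OPT$ on every input.
For every integer $m\ge1$, there is an input with $\OPT\le m$ on which
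\[
 \Pr\bigl[C_{\ALG}-C_{A_0}\ge m/32-1\bigr]\ge2^{-m}.
\]
\end{theorem}

\begin{proof}
Let $B_1=1$ and $B_i=2^{i+1}(B_1+\cdots+B_{i-1})$ for $i\ge2$.
For $x\in\{1/4,2\}^m$, set $\theta_1=1$ and $\theta_{i+1}=\theta_i+x_i/B_i$, and release $B_i$ packets at $\theta_i$ for each $i\le m$.
On each of these $2^m$ inputs, $\OPT\le C_{A_0}=m$.

Let $\ell$ be the number of indices with $x_i=2$.
Consider the schedule that acknowledges at $\theta_i$ for these indices and at $\theta_{m+1}$.
During $[\theta_i,\theta_{i+1})$, the bursts before burst $i$ incur waiting cost at most $2^{-i}$.
Hence
\[
 \OPT\le\ell+(m-\ell)/4+2.
\]

Fix the coins of $\ALG$ and choose $x_1,\ldots,x_m$ in order.
The behavior of $\ALG$ during $[\theta_i,\theta_i+1/(4B_i))$ does not depend on $x_i,\ldots,x_m$.
If it acknowledges in this interval, set $x_i=1/4$; it then pays at least $1$ during $[\theta_i,\theta_{i+1})$.
Otherwise set $x_i=2$.
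It then pays at least $5/4$ during $[\theta_i,\theta_{i+1})$, either by acknowledging after waiting cost at least $1/4$ or by incurring waiting cost at least $2$.
Thus
\[
 m+\ell/4\le C_{\ALG}\le3\OPT\le3m/4+9\ell/4+6.
\]
This gives $\ell\ge m/8-3$ and $C_{\ALG}-C_{A_0}\ge\ell/4\ge m/32-1$.
Every outcome of the coins has this excess on at least one of the $2^m$ inputs, so on some input the excess occurs with probability at least $2^{-m}$.
\end{proof}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:offline}}
\label{app:offline}

(a) Fix $T\ge s$, and let $Z$ consist of $0$, $s$, and the arrival times up to $T$.
Moving an acknowledgment back to the latest point of $Z$ not after it does not increase the cost, and an acknowledgment at or after $s$ stays at or after $s$.
For $S\subseteq Z$, let $c_S(t)$ be $|S|$ plus the waiting cost through $t$ of the schedule that acknowledges at the times in $S$.
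For $t\le T$, $F(t)$ is the minimum of $c_S(t)$ over all $S$.
For $s\le t\le T$, $G(s,t)$ is the minimum over those $S$ that meet $[s,T]$.
Here elements of $S$ after $t$ do no harm, since they can be replaced by one acknowledgment at $t$.
Both functions are thus minima of finitely many continuous nondecreasing functions.
Splitting an optimal schedule at its last acknowledgment gives \eqref{eq:G}, and hence $g(s,s)=1$.
The inequalities $F(t)\le G(s,t)\le G(u,t)$ hold by definition.

(b) Suppose first that $g(s,t)>0$.
A schedule attaining $F(t)$ then has no acknowledgment in $[s,t]$.
It pays at least $F(u)$ through $u$ and, by monotonicity of $h$, at least $w(s,t)-w(s,u)$ afterwards.
If we only know that $g(s,\cdot)>0$ on $[s,t)$, the inequality follows by continuity.

(c) We may assume $g(s,t)>0$.
Let $r$ attain the minimum in \eqref{eq:G} for $G(s,u)$.
By monotonicity of $h$ and the argument just given,
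\[
 G(s,t)-G(s,u)\le w(r,t)-w(r,u)\le w(s,t)-w(s,u)\le F(t)-F(u).
\]

(d) Since $G(s,t)<G(u,t)$, a schedule attaining $G(s,t)$ has no acknowledgment in $[u,t]$, and so has one in $[s,u)$.
It pays at least $G(s,u)$ through $u$ and at least $w(u,t)$ afterwards.

(e) Follow a schedule attaining $F(s)$, acknowledge at $s$, and then copy $A$.
This costs at most $F(s)+1+C_A(s,t]$ through $t$.
\qed

\subsection{Proof of Lemma~\ref{lem:learner}}
\label{app:learner}

We alternate two kinds of rounds.
A waiting round lasts until some expert is about to acknowledge or has accrued one unit of waiting cost in the round.
The experts' acknowledgments at that instant, if any, form the next round.
Expert $i$ thus has a cost $\ell_s(i)\in[0,1]$ in round $s$, and there are finitely many rounds, say $T$.
Let $L_s(i)=\sum_{j\le s}\ell_j(i)$.

Before each round, the learner selects an expert and copies it during the round.
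If the selection changes, it first acknowledges any pending packets.
Its pending set is then always contained in that of the selected expert.
So its total cost is at most the cost of the selected experts plus the number of switches.

Put $\Lambda=1+\ln k$ and define, recursively,
\[
 \eta_s=\sqrt{\frac{\ln k}{3(\Lambda+\bar L_{s-1})}},\qquad
 \pi_s(i)\propto e^{-\eta_sL_{s-1}(i)},\qquad
 \bar\ell_s=\sum_i\pi_s(i)\ell_s(i),\qquad
 \bar L_s=\sum_{j\le s}\bar\ell_j.
\]
The selection in round $s$ has distribution $\pi_s$.
Consecutive selections are coupled so that they differ with probability equal to the total variation distance of their distributions.
Let $S=\Lambda+\bar L_T$.
Since $\Lambda+\bar L_{s-1}\ge\bar L_s$,
\begin{equation}\label{eq:rates}
 \sum_{s\le T}\eta_s\bar\ell_s\le\sqrt{\frac{\ln k}{3}}\sum_{s:\,\bar\ell_s>0}\frac{\bar\ell_s}{\sqrt{\bar L_s}}\le2\sqrt{\frac{S\ln k}{3}}.
\end{equation}

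Let $\Psi_s(\zeta)=-\zeta^{-1}\ln\bigl(k^{-1}\sum_ie^{-\zeta L_s(i)}\bigr)$, which is nonincreasing in $\zeta>0$ by the power mean inequality.
From $-\ln z\ge1-z$ and $1-e^{-z}\ge z-z^2/2$, we get
\[
 \Psi_s(\eta_{s+1})-\Psi_{s-1}(\eta_s)\ge\Psi_s(\eta_s)-\Psi_{s-1}(\eta_s)\ge\bar\ell_s-\eta_s\bar\ell_s/2.
\]
Now $\Psi_0=0$ and $\Psi_T(\eta_{T+1})\le L^*+\sqrt{3S\ln k}$.
Summing and using \eqref{eq:rates} gives
\begin{equation}\label{eq:hedge}
 \bar L_T\le L^*+\frac4{\sqrt3}\sqrt{S\ln k}.
\end{equation}

To count switches, let $\pi_s'(i)\propto e^{-\eta_sL_s(i)}$.
Then $\pi_s'(i)\ge\pi_s(i)e^{-\eta_s\ell_s(i)}$, so the distance from $\pi_s$ to $\pi_s'$ is at most $\eta_s\bar\ell_s$.
With $\beta=\eta_{s+1}/\eta_s\le1$, we have $\pi_{s+1}(i)\propto\pi_s'(i)^\beta$ and $\sum_i\pi_s'(i)^\beta\le k^{1-\beta}$.
Hence $\pi_{s+1}(i)\ge k^{\beta-1}\pi_s'(i)$, and the distance from $\pi_s'$ to $\pi_{s+1}$ is at most $(1-\beta)\ln k\le\ln(1/\beta)\ln k$.
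Adding these distances to \eqref{eq:hedge} and using \eqref{eq:rates} once more,
\[
 \E[C_{A_{\mathrm L}}]\le L^*+2\sqrt{3S\ln k}+\tfrac12\ln(S/\Lambda)\ln k\le L^*+3.5\sqrt{S\ln k}+O(\ln k).
\]
The last step uses $\frac12\ln z\le0.03\sqrt z+O(1)$, $\Lambda\ge\ln k$, and $2\sqrt3+0.03<3.5$.
Finally, \eqref{eq:hedge} implies $\sqrt S\le\sqrt{L^*}+O(\sqrt{\ln k})$, which completes the proof.
\qed

\end{document}
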